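# The Cost of Computing the Reciprocal of a φ-function Regardless of Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed polynomial-rational formulas of Boito, Eidelman and Gemignani approximate $\psi_1(2\pi A)=\phi_1(2\pi A)^{-1}$ for $\|A\|\le s$ using $O(s)$ inversions. Their truncation error is bounded independently of the conditioning of $\phi_1(2\pi A)$. We ask how short a formula with this property can be, for a fixed tolerance, in exact arithmetic, without branching, and counting operations on scalars. For skew-symmetric matrices the answer agrees, within a factor $O(\log s)$, with the least cost of an integer polynomial whose zeros in $[-s,s]$ are exactly $\pm1,\dots,\pm s$. It is at most $s^{1/2+o(1)}$, even for arbitrary matrices, and at least a positive power of $s$ if the Shub–Smale $\tau$-conjecture holds. Without any conjecture, we prove that linear cost is optimal in two related problems: the number of Sylvester equations needed for a commutator argument, and the number of operations needed for a generic perturbation of $\psi_1$.

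## 1 Introduction

A matrix function is usually computed from a rational approximation, at a cost measured by the matrix operations needed to evaluate it. We study this cost for

$$\psi_1(z)=\phi_1(z)^{-1}=\frac{z}{e^z-1}.$$

As in [6], we rescale so that the poles are $\pm i,\pm2i,\dots$, and we write $f(z)=\psi_1(2\pi z)$.

### 1.1 Applications

The following problems are discussed in [6]. If $u'=Au+p$ with $u(0)=g$ and $u(2\pi)=h$, then the unknown source is

$$p=\frac1{2\pi}f(A)(h-g)-Ag.$$

For an undamped mass-spring system in energy coordinates, $A$ is skew-symmetric, and $f(A)$ is large when a natural frequency is close to a positive integer. The same function solves $v'=Av$ under an integral condition. Finally, Runge–Kutta Munthe-Kaas integrators require $f(\mathrm{ad}_M)N$, where $\mathrm{ad}_MN=MN-NM$.

### 1.2 The cost of approximating $\psi_1(A)$

Let $p_n$ be the Maclaurin polynomial of $\psi_1$ of degree $2n$, with $n\ge1$. Boito, Eidelman and Gemignani [6] introduced the approximations

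$$\psi_{n,S}(2\pi A)=p_n(2\pi A)+2(-1)^nA^{2n+2}\sum_{k=1}^Sk^{-2n}(A^2+k^2I)^{-1}\tag{1}$$

and proved that they converge to $f(A)$ as $S\to\infty$. They emphasize that (1) is insensitive to the conditioning of $\phi_1$. In exact arithmetic this has a precise meaning. If $\|A\|\le s$ in an induced norm and $f(A)$ is defined, then

$$\|f(A)-\psi_{n,2s}(2\pi A)\|\le\frac83s^{2n+2}\sum_{k>2s}k^{-2n-2}\le s\,4^{-n},\tag{2}$$

however large $\|f(A)\|$ may be. The price is a number of inversions proportional to $s$.

Scaling and squaring is suggested in [6] as a way to handle large norms. Aceto and Gemignani studied that approach [2], as well as an acceleration of the underlying Fourier series [1]. For the scalar exponential, Ahrendt [3], improving on Borwein and Borwein [7], obtained $n$ digits with $O(\log^2n)$ operations. These results do not address the question we consider: how much of the cost of (1) can be removed while keeping a bound like (2)? We know of no earlier treatment of it.

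Let $W(s)$ be the least number of ring operations that produce, from $1$ and $x$, a polynomial whose zeros in $[-s,s]$ are exactly $\pm1,\dots,\pm s$. Multiplicities and zeros elsewhere are unrestricted. For branch-free formulas in exact arithmetic and a fixed tolerance, we prove the following.

1. For skew-symmetric $A$ with $\|A\|_2\le s$ and $\|f(A)\|_2\le\kappa$, where $5s\le\kappa\le\infty$, the optimal number of operations is, within a factor $O(\log s)$,
$$\mu(s,\kappa)=\min\{W(s),\ \log s+\log\log\kappa\}.$$
Operations on scalars are counted. For $\kappa=\infty$, a polynomial equivalence persists when arbitrary real constants are allowed.
2. For arbitrary matrices, $s^{1/2+o(1)}$ operations suffice. Under the $\tau$-conjecture a positive power of $s$ is necessary.
3. Among rational formulas for $f(\mathrm{ad}_M)N$ that are linear in $N$ and have an error bound independent of conditioning, (1) solves the least possible number of Sylvester equations.
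4. For all but countably many $\alpha>0$, approximating $(\phi_1(2\pi A)+\alpha I)^{-1}$ for all real $A$ with $\|A\|_2\le s$ takes $\Theta(s)$ operations when real constants are allowed.

The growth of $W(s)$ is an open problem, so the polynomial lower bound in item 2 is conditional. The other statements are unconditional.

### 1.3 Structure of the paper

Section 2 proves the two-sided estimate in item 1. Section 3 bounds the growth of the cost and relates it to integer factorization. Section 4 treats items 3 and 4, and Section 5 lists the remaining questions.

## 2 Rational Schemes and Polynomials with Integer Zeros

Throughout, $s\ge2$ is an integer and $\log$ has base 2. In Sections 2 and 3 the implied constants are absolute.

A *scheme* of length $L$ is a sequence $I,A,X_1,\dots,X_L$ in which each $X_j$ is the sum, difference or product of two earlier terms, or the inverse of one. Scalars are generated as multiples of $I$. The scheme is *executable* at $A$ if all its inverses exist. Its output is then $r(A)$, for a rational function $r$ independent of $A$. For normal matrices, executability and the error in the 2-norm are determined by the eigenvalues.

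A scheme without inversions computes some $F\in\mathbb Z[x]$, and $\tau(F)$ denotes the least length of such a scheme. If $\|F\|_1$ is the sum of the moduli of the coefficients, induction gives

$$\deg F\le2^{\tau(F)},\qquad\|F\|_1\le2^{2^{\tau(F)}}.\tag{3}$$

In particular $W(s)\ge\log(2s)$. By the product rule, any fixed number of derivatives of $F$ can be computed in $O(\tau(F)+1)$ steps.

Let $\mathcal S(s,\kappa)$ be the set of real skew-symmetric matrices, of any order, such that $\|A\|_2\le s$, $f(A)$ is defined, and $\|f(A)\|_2\le\kappa$. Let $L(s,\kappa,\varepsilon)$ be the least length of a scheme that is executable and satisfies $\|f(A)-r(A)\|_2\le\varepsilon$ on this set.

For real $x$ we have

$$f(ix)=c(x)-i\pi x,\qquad c(x)=\pi x\cot\pi x,\qquad |f(ix)|=\frac{\pi|x|}{|\sin\pi x|}\ge1.$$

Denote by $\Delta(x)$ the distance from $x$ to $\mathbb Z\setminus\{0\}$. Considering $|x|\le\frac12$ and $|x|\ge\frac12$ separately, we find

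$$\frac1{2\Delta(x)}\le|f(ix)|\le\frac{2s}{\Delta(x)},\qquad|x|\le s.\tag{4}$$

### 2.1 A lower bound

The lower bound needs only $2\times2$ matrices and a crude relative accuracy.

**Lemma 1.** *Let $5s\le\kappa\le\infty$. Suppose that a scheme of length $L$ is executable and satisfies $\|f(A)-r(A)\|_2\le\frac12\|f(A)\|_2$ for all $2\times2$ matrices in $\mathcal S(s,\kappa)$. Then $L\ge\mu(s,\kappa)/84$.*

*Proof.* The hypothesis says that the scheme is executable at $ix$, with relative error at most $\frac12$, whenever $x\in[-s,s]$, $\Delta(x)>0$ and $|f(ix)|\le\kappa$.

Carry a numerator and a denominator through the scheme without cancelling factors. This takes at most four ring operations per step and gives $r=P/Q$ with $P,Q\in\mathbb Z[z]$. By induction, $Q$ is nonzero wherever the scheme is executable. Now put $z=ix$ and carry real and imaginary parts separately. We see that each of the integer polynomials

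$$G(x)=|Q(ix)|^2,\qquad G_1(x)=|P(ix)|^2,\qquad G_2(x)=\operatorname{Re}\big(P(ix)\overline{Q(ix)}\big)$$

can be computed in $\ell=24L+4$ steps.

At $x=\frac14,\frac34,\dots,s-\frac14$ we have $f(ix)=\pi x(\pm1-i)$ with alternating signs, and $|f(ix)|<5s$. The error there is at most $\pi x/\sqrt2$, so $G_2$ changes sign at least $2s-1$ times. Hence $L\ge1$ and, by (3),

$$2^\ell\ge2s-1.\tag{5}$$

Set $B=(2s+2)^{2^\ell}$ and $\delta=1/(8B)$. For an integer $k$ with $|k|\le s$, the polynomials $G(k+t)$ and $G_1(k+t)$ in $t$ have integer coefficients and 1-norm at most $B$.

Suppose first that $\kappa\ge16sB$. By (4), the hypothesis applies whenever $|x|\le s$ and $\Delta(x)\ge\delta$, so $G(x)\ne0$ there. Also $G(k+t)\ne0$ for $0<|t|\le\delta$, because its lowest nonzero term dominates the others. Thus the zeros of $G$ in $[-s,s]$ are among $\pm1,\dots,\pm s$.

If $G(k)\ne0$ for some $1\le k\le s$, then at $x=k-\delta$ we have $G(x)\ge\frac12$ and $G_1(x)\le B$. This gives $|r(ix)|\le\sqrt{2B}$. But (4) gives $|r(ix)|\ge\frac12|f(ix)|\ge2B$, a contradiction. Since $G$ is even, its zeros in $[-s,s]$ are exactly $\pm1,\dots,\pm s$. Therefore $W(s)\le\ell$.

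Suppose now that $\kappa<16sB$. Then $\kappa\le B^2$, and (5) gives

$$\log\log\kappa\le\ell+1+\log\log(2s+2)\le2\ell,\qquad\log s\le\ell.$$

In both cases $\mu(s,\kappa)\le3\ell\le84L$. ∎

### 2.2 Approximation away from the poles

The converse takes more work. A polynomial attaining $W(s)$ may have zeros of enormous and unequal multiplicities, and complex zeros extremely close to $[-s,s]$. A uniform approximation of $c$, on the other hand, must have simple poles with exactly the right residues.

We first approximate $c$ outside doubly exponentially small neighborhoods of its poles. We fold the interval repeatedly, with the absolute value replaced by a rational function. This device is familiar from work on deep networks; see [15].

**Lemma 2.** *Let $p\ge1$ be an integer and $0<\varepsilon\le1$. There is a scheme of length $O((p+\log(s/\varepsilon))\log s)$, executable at every $x\in[-s,s]$, whose output satisfies*

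$$|c_0(x)-c(x)|\le\varepsilon+2^{-2^p}\Delta(x)^{-3}\qquad(|x|\le s,\ \Delta(x)>0).$$

*Proof.* Put $m=\lceil\log(2s+1)\rceil$. Let $\gamma=2^{-g}$ be the largest power of 2 not exceeding $\varepsilon/(100ms)$, and let $\eta=\gamma2^{-2^p}$. Then $g=O(\log(s/\varepsilon))$ and $2^m\le1/\gamma$.

Let $\sigma$ be the $q$-fold iterate of $v\mapsto2v/(1+v^2)$, with $q=p+2g+3$. It is odd, and for $v\ge0$,

$$0\le\sigma(v)\le1,\qquad\frac{1-\sigma(v)}{1+\sigma(v)}=\Big(\frac{1-v}{1+v}\Big)^{2^q}.$$

Consequently

$$|\sigma(v)-\operatorname{sgn}v|\le2\cdot2^{-\gamma2^q}\le\xi:=\eta^2\gamma^2,\qquad\gamma\le|v|\le1/\gamma,\tag{6}$$

and $0\le|v|-v\sigma(v)\le\gamma$ for all $|v|\le1/\gamma$.

Starting from $u_0=\tilde u_0=x+s+\frac12$, define exact and approximate folds for $j=1,\dots,m$:

$$w_j=u_{j-1}-2^{m-j},\quad u_j=|w_j|,\qquad\tilde w_j=\tilde u_{j-1}-2^{m-j},\quad\tilde u_j=\tilde w_j\sigma(\tilde w_j).$$

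By induction, $u_j,\tilde u_j\in[0,2^{m-j}]$ and $|\tilde u_j-u_j|\le j\gamma$. Set

$$y=u_m-\tfrac12,\quad\tilde y=\tilde u_m-\tfrac12,\quad\Sigma=\prod_j\operatorname{sgn}w_j,\quad\tilde\Sigma=\prod_j\sigma(\tilde w_j).$$

Let $t$ be $x$ minus a nearest integer, and let $\theta=\frac12-|t|$. Every $w_j$ and $u_j$ is at distance $\theta$ from $\mathbb Z$, so $|y|=|t|$. If $\theta>0$, then $u_m\equiv\Sigma u_0\pmod1$, and hence $y=\Sigma t$.

On $[-\frac12,\frac12]$ consider the odd functions

$$e(v)=\pi\cot\pi v-\frac1v,\qquad h(v)=\frac v{v^2+\eta^2}+e(v).$$

Since $|e|\le2$ and $|e'|\le\pi^2-4<6$, we have

$$|h|\le\eta^{-2},\qquad|h'|\le2\eta^{-2},\qquad|h(v)-\pi\cot\pi v|\le\eta^2|v|^{-3}.\tag{7}$$

We claim that

$$|\tilde\Sigma h(\tilde y)-h(t)|\le42m\gamma.\tag{8}$$

If $\theta\ge m\gamma$, each $\tilde w_j$ has the sign of $w_j$ and modulus at least $\gamma$. Then (6) gives $|\tilde\Sigma-\Sigma|\le m\xi$ and $|\tilde y-y|\le2^m\xi$. By (7), the left side of (8) is at most $(m+2^{m+1})\gamma^2\le3\gamma$.

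If $\theta<m\gamma$, both $|t|$ and $|\tilde y|$ lie in $[\frac12-2m\gamma,\frac12]$. On that interval $|h|\le\pi\tan(2\pi m\gamma)+9\eta^2\le21m\gamma$. This proves (8).

To evaluate $e$, write it as the logarithmic derivative of $\sin(\pi v)/(\pi v)$, a function that is at least $2/\pi$ on our interval. Truncate its Taylor series and Machin's series for $\pi$ after $O(g)$ terms. Each term costs $O(1)$ operations. Thus $O(g)$ steps give $\tilde e$ with $|\tilde e-e|\le\gamma$ and with a nonvanishing denominator. Define

$$c_0(x)=x\tilde\Sigma\Big(\frac{\tilde y}{\tilde y^2+\eta^2}+\tilde e(\tilde y)\Big)+\frac{\eta^2}{x^2+\eta^2}.$$

By (8), $c_0(x)$ is within $43ms\gamma\le\varepsilon/2$ of $xh(t)+\eta^2/(x^2+\eta^2)$. For $|x|<\frac12$ the latter equals $c(x)$. For $|x|\ge\frac12$ it differs from $c(x)$ by at most

$$4\eta^2+s\eta^2\Delta(x)^{-3}\le\varepsilon/2+2^{-2^p}\Delta(x)^{-3}.$$

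No denominator vanishes. The constants take $O(p+g+m)$ steps to generate, and the folds take $O(mq)$. ∎

### 2.3 Restoring the poles

Near a zero $k$ of a polynomial, a quotient of two successive logarithmic derivatives reproduces $1/(x-k)$, whatever the multiplicity. This is the principle behind Schröder's iteration for multiple roots. We average such a quotient with $c_0$, using a weight that becomes infinite exactly at the poles.

**Lemma 3.** *Let $p\ge1$ be an integer, $0<\varepsilon\le1$, and $K=2^{2^p}\ge\max\{s,1/\varepsilon\}$. Let $F\in\mathbb R[x]$ have degree at most $K$ and vanish at $\pm1,\dots,\pm s$. Assume that its other complex zeros are at distance at least $1/K$ from $[-s,s]$. Take $c_0$ from Lemma 2 with $p+6$ in place of $p$, and put*

$$a=-\Big(\frac{F'}F\Big)',\qquad b=\frac12\Big(\frac{F'}F\Big)'',\qquad\lambda=K^{-64},\qquad c_1=\frac{c_0+\lambda xab}{1+\lambda a^2}.$$

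*Then these formulas are executable, and $|c_1(x)-c(x)|\le3\varepsilon$, for all $x\in[-s,s]$ with $\Delta(x)>0$.*

*Proof.* Executability follows from $F(x)\ne0$ and $1+\lambda a^2\ge1$. Summing over the zeros of $F$ with multiplicity, we have $a=\sum(x-\rho)^{-2}$ and $b=\sum(x-\rho)^{-3}$. Moreover

$$c_1-c=\frac{c_0-c}{1+\lambda a^2}+\frac{\lambda a(xb-ca)}{1+\lambda a^2},\qquad|c_0-c|\le\varepsilon+\lambda\Delta^{-3}.\tag{9}$$

If $\Delta>K^{-6}$, then $|a|\le K^{13}$ and $|b|\le K^{19}$, and (4) gives $|c|\le2K^7$. The two terms in (9) are at most $\varepsilon+\lambda K^{18}\le2\varepsilon$ and $3\lambda K^{33}\le\varepsilon$ in modulus.

If $\Delta\le K^{-6}$, write $x=k+t$ with $k$ an integer and $|t|=\Delta$. Let $\nu\ge1$ be the multiplicity of $k$. Then

$$a=\nu t^{-2}+a_1,\qquad b=\nu t^{-3}+b_1,\qquad|a_1|\le K^3,\quad|b_1|\le K^4.$$

Hence $a\ge\frac12t^{-2}$ and

$$\Big|\frac ba-\frac1t\Big|=\frac{|b_1-a_1/t|}{a}\le3K^3|t|.$$

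Since $|\pi\cot\pi x-1/t|\le6|t|$, the second term in (9) is at most $|xb/a-c|\le4K^4|t|\le\varepsilon$. The first is at most $\varepsilon+\Delta^{-3}a^{-2}\le\varepsilon+4\Delta\le2\varepsilon$. ∎

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for $s\ge2$, $5s\le\kappa\le\infty$ and $0<\varepsilon\le\frac12$,*

$$\frac{\mu(s,\kappa)}{84}\le L(s,\kappa,\varepsilon)\le C\Big(\mu(s,\kappa)+\log\frac1\varepsilon\Big)\log s.$$

*Proof.* Since $\|f(A)\|_2\ge1$, the lower bound follows from Lemma 1.

For the upper bound, let $E$ be the set of $x\in[-s,s]$ with $\Delta(x)>0$ and $\Delta(x)\ge1/(2\kappa)$. By (4), the spectra of the matrices in $\mathcal S(s,\kappa)$ lie in $iE$. We have two ways to approximate $c$ on $E$.

If $\kappa$ is finite, apply Lemma 2 with the least $p$ such that $2^{-2^p}\le\varepsilon(2\kappa)^{-3}$. The error is at most $2\varepsilon$, and the length is $O((\log\log\kappa+\log(s/\varepsilon))\log s)$.

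For any $\kappa$, take $F$ attaining $W=W(s)$ and put $D=2^W$. By Mahler's bound [12], distinct zeros of a squarefree integer polynomial of degree $n\ge2$ and Mahler measure $\mathcal M$ are more than $n^{-(n+2)/2}\mathcal M^{1-n}$ apart. The primitive squarefree part of $F$ has $n\le D$ and $\mathcal M\le\|F\|_1\le2^D$. So distinct zeros of $F$ are at least $2^{-2D^2}$ apart.

Compare a nonreal zero with its conjugate, and a real zero outside $[-s,s]$ with $\pm s$. In both cases the zero is at distance at least $2^{-2D^2-1}$ from $[-s,s]$. Lemma 3 therefore applies with $p=2W+2+\lceil\log\log(4/\varepsilon)\rceil$. The error is at most $3\varepsilon$, and the length is $O((W+\log(1/\varepsilon))\log s)$.

Take the shorter scheme and call its output $\tilde c$. It remains to pass from $x$ to $z=ix$. Represent each term as $U+xV$, where $U$ and $V$ are rational functions of $x^2$. Sums and products of such pairs take $O(1)$ steps, and

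$$(U+xV)^{-1}=\frac{U-xV}{U^2-x^2V^2}.$$

The denominator is the product of the values of the term at $x$ and $-x$, so it is nonzero on $E=-E$. The computation with pairs uses only $x^2=-z^2$. It is thus a scheme in $z$, executable on $iE$, that produces $\frac12(\tilde c(x)+\tilde c(-x))$. Since $c$ is even, the error is still at most $3\varepsilon$.

Finally subtract $\tilde\pi z$, where $\tilde\pi$ is computed in $O(\log(s/\varepsilon))$ steps so that $|\tilde\pi-\pi|\le\varepsilon/s$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

The equivalence for $\kappa=\infty$ is not an artifact of having to generate the scalars. Allow a step to be $\alpha I$ for any $\alpha\in\mathbb R$, and denote the resulting quantities by $L_{\mathbb R}$ and $W_{\mathbb R}$.

**Theorem 2.** *There is an absolute constant $C$ such that, for $s\ge2$ and $0<\varepsilon\le\frac12$,*

$$\frac{W_{\mathbb R}(s)}{28}\le L_{\mathbb R}(s,\infty,\varepsilon)\le C\Big(W_{\mathbb R}(s)^2+\log\frac1\varepsilon\Big)\log s.$$

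*Proof.* Form $G$ as in Lemma 1, in $24L+4\le28L$ steps. Executability shows that its zeros in $[-s,s]$ are among $\pm1,\dots,\pm s$. It vanishes at all these points because $r(ix)$ is unbounded near them. This proves the lower bound.

Conversely, take an optimal polynomial scheme of length $\ell=W_{\mathbb R}(s)$ and replace its constants by a vector $\theta$ of at most $\ell$ indeterminates. The resulting $F(\theta,x)\in\mathbb Z[\theta,x]$ has degree at most $2^\ell$ and 1-norm at most $2^{2^\ell}$. Consider the following assertion about $\beta>0$:

> There is a real $\theta$ such that the zeros $u+iv$ of $F(\theta,\cdot)$ with $|u|\le s+\beta$ and $|v|\le\beta$ are exactly $\pm1,\dots,\pm s$.

It holds on a nonempty interval with left endpoint 0. It has two quantifier blocks, $\exists\theta$ and $\forall(u,v)$.

We use effective quantifier elimination [5, Theorem 14.16]. Take a formula with one free variable and two blocks of sizes $k_1,k_2\ge1$, built from integer polynomials of degree at most $D\ge2$ and coefficient bit size at most $b$. It is equivalent to a quantifier-free formula with coefficient bit size $bD^{O(k_1k_2)}$.

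Here that size is $2^{O(\ell^2)}$. A finite right endpoint of our interval is a nonzero root of one of the resulting polynomials, so it is at least $2^{-2^{O(\ell^2)}}$ by Cauchy's bound. For a suitable $\theta$, Lemma 3 thus applies with $p=O(\ell^2+\log\log(4/\varepsilon))$. We finish as in Theorem 1. ∎

## 3 Bounds on the Growth of the Cost

The linear cost of (1) can be reduced for all matrices. Put $S=2s$ and

$$\Pi(z)=\prod_{k=1}^S(z^2+k^2),\qquad\Lambda(z)=\frac{z\Pi'(z)}{\Pi(z)}=\sum_{k=1}^S\frac{2z^2}{z^2+k^2}.$$

Let $\Lambda_n$ be the Maclaurin polynomial of $\Lambda$ of degree $2n$. Summing a finite geometric series in each term gives

$$\psi_{n,S}(2\pi z)=p_n(2\pi z)+\Lambda(z)-\Lambda_n(z).\tag{10}$$

We evaluate $\Pi$ by the baby-step giant-step method of Pollard and Strassen [14]. Let $b=\lfloor\sqrt S\rfloor$. Over the ring $\mathbb Z[z]$, form the polynomial $\prod_{j=1}^b(z^2+(Y+j)^2)$ in $Y$ and evaluate it at $Y=0,b,\dots,(b-1)b$. Over any commutative ring, fast multiplication and multipoint evaluation do this in $O(b\log^3b)$ ring operations [10, Chapters 8 and 10]. Multiplying these values and the at most $2b$ remaining factors gives $\Pi$. The same method applies to $\prod_{k\le s}(x^2-k^2)$, so

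$$\tau(\Pi)=O(\sqrt s\log^3s),\qquad W(s)=O(\sqrt s\log^3s).$$

Take $n=\lceil\log(s/\varepsilon)\rceil$, so that the bound (2) is at most $\varepsilon/2$. Running the scheme for $\Pi$ on power series modulo $z^{2n+1}$, followed by one series division, yields the coefficients of $\Lambda_n$ in $O(n^2\tau(\Pi))$ steps.

The coefficients of $p_n$ take $O(n^2)$ steps and have modulus at most 1. Replacing $\pi$ by $\tilde\pi\in[3,4]$ therefore changes $p_n(2\pi A)$ by at most $(16s)^{2n+1}|\tilde\pi-\pi|$. This is below $\varepsilon/2$ after $O(n\log s)$ terms of Machin's series. Apart from nonzero scalars, the only matrix inverted in (10) is $\Pi(A)$, which is nonsingular whenever $f(A)$ is defined. We have proved the following.

**Theorem 3.** *For $s\ge2$ and $0<\varepsilon\le\frac12$ there is a scheme of length $O(\sqrt s\log^5(s/\varepsilon))$ with the following property. If $\|A\|\le s$ in an induced norm and $f(A)$ is defined, then the scheme is executable at $A$ and $\|f(A)-r(A)\|\le\varepsilon$.*

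Further progress is tied to open problems in complexity theory. The $\tau$-conjecture of Shub and Smale [13] asserts that, for some constant $a$, every nonzero $F\in\mathbb Z[x]$ has at most $(1+\tau(F))^a$ distinct integer zeros. The connection between such zeros and factoring, used in (b) below, is due to Strassen [14] and Lipton [11].

**Corollary 1.** *Fix $0<\varepsilon\le\frac12$ and write $L(s)=L(s,\infty,\varepsilon)$.*

*(a) If the $\tau$-conjecture holds with exponent $a$, then $L(s)\ge((2s)^{1/a}-1)/84$.*

*(b) Let $\ell=24L(s)+4$. For each $s$ there is a program with $\ell$ modular ring operations and one gcd that factors every product $p_1p_2$ of primes with $p_1\le s$, provided that $p_2$ avoids a fixed set of at most $2^\ell$ primes.*

*(c) If $L(s)$ is not bounded by a polynomial in $\log s$, then the permanent has no constant-free, division-free arithmetic circuits of polynomial size.*

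*Proof.* Part (a) follows from Theorem 1.

For (b), take $G$ from the proof of Lemma 1. The integer $G(0)$ is nonzero, and by (3) it has at most $2^\ell$ prime factors. It is divisible by $p_1$ because $G(p_1)=0$. Compute it modulo $p_1p_2$ and take the gcd with $p_1p_2$. The result is $p_1$ unless $p_2$ divides $G(0)$.

For (c), Bürgisser [8] proved that such circuits would imply $\tau(\prod_{k=1}^s(x-k))=(\log s)^{O(1)}$. The same bound would then hold for $W(s)$ and, by Theorem 1, for $L(s)$. ∎

*Remark 1.* A squaring step for $\psi_1$ takes $O(1)$ operations. Under the $\tau$-conjecture, therefore, an initial approximation of cost $s^{o(1)}$ followed by $s^{o(1)}$ squarings cannot retain a bound like (2) for large $s$. This remains true if the squarings are replaced by any other rational steps of bounded cost.

## 4 Applications Where Linear Cost Is Optimal

### 4.1 The inverse differential of the exponential

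For the operator $\mathrm{ad}_M$, each inversion in (1) amounts to two Sylvester equations. We compare this with all formulas of the following kind.

A *Sylvester scheme* starts from $X_0=N$. Each step either forms a finite sum of terms $g(M)X_jh(M)$, or solves

$$g(M)X-Xh(M)=X_j.$$

Here $X_j$ is an earlier result, and $g,h$ are arbitrary fixed rational functions with complex coefficients, which may differ from term to term. The scheme is executable if these functions are defined at $M$ and all its equations are uniquely solvable. Only the equations are counted.

**Theorem 4.** *Let $\varepsilon>0$. Consider Sylvester schemes that are executable and have output $X$ with*

$$\|X-f(\mathrm{ad}_M)N\|_F\le\varepsilon\|N\|_F$$

*for all $N$ and all skew-Hermitian $M$, of any order, such that $\|M\|_2\le\frac s2+\frac14$ and $f(\mathrm{ad}_M)$ is defined. The least number of equations in such a scheme is $2s$. It is attained by $\psi_{n,s}$ for large $n$.*

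*Proof.* In the Frobenius inner product, $\mathrm{ad}_M$ is skew-Hermitian with norm at most $s+\frac12$. The error of $\psi_{n,s}$ at its eigenvalues is at most

$$2\big(s+\tfrac12\big)^{2n+2}\sum_{k>s}\frac{k^{-2n}}{k^2-(s+\frac12)^2},$$

which tends to zero as $n\to\infty$. So $2s$ equations suffice.

Conversely, take $M=\operatorname{diag}(z,w)$ with $z,w$ imaginary, and $N=e_1e_2^T$. The output is $\rho(z,w)N$. Here $\rho$ is a polynomial expression in rational functions of $z$, rational functions of $w$, and the quantities $(g_j(z)-h_j(w))^{-1}$, one for each equation.

Fix an integer $k$ with $0<|k|\le s$. Suppose that none of the functions $g_j(w+ik)-h_j(w)$ vanishes identically. Then $\rho$ is bounded near all but finitely many points of the line $z-w=ik$. This line meets the allowed square of values $(z,w)$ in a segment, near which $f(z-w)$ is unbounded. That contradicts the error bound. Hence $g_j(w+ik)\equiv h_j(w)$ for some $j$.

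If one index $j$ served two values of $k$, the rational function $g_j$ would be periodic and therefore constant. Then $h_j$ would be the same constant, and the equation would be singular. So at least $2s$ equations are needed. ∎

### 4.2 A perturbed nonlocal problem

Theorem 3 exploits the arithmetic progression formed by the poles. An arbitrarily small perturbation removes this advantage. Consider

$$v'=Av,\qquad\frac1{2\pi}\int_0^{2\pi}v(t)\,dt+\alpha v(0)=v_0,\qquad\alpha>0.$$

Then $v(0)=f_\alpha(A)v_0$, where $f_\alpha(z)=(\phi_1(2\pi z)+\alpha)^{-1}$.

**Lemma 4.** *For every $\alpha>0$ outside a countable set, $f_\alpha$ has poles $z_k=ik+O_\alpha(\log(2|k|))$, $k\in\mathbb Z\setminus\{0\}$, that are algebraically independent over $\mathbb Q$.*

*Proof.* In the variable $\zeta=2\pi z$, the poles are the nonzero solutions of

$$e^\zeta=1-\alpha\zeta.\tag{11}$$

For $\alpha>0$ none is real, since $\phi_1>0$ on $\mathbb R$. Taking imaginary parts in (11) then shows that none has $\operatorname{Im}\zeta\in\pi\mathbb Z$. At a pole, $\phi_1'(\zeta)=(1+\alpha-\alpha\zeta)/\zeta\ne0$, so all poles are simple.

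Follow the solution $\zeta_k(\alpha)$ with $\zeta_k(0)=2\pi ik$. It remains in the strip $|\operatorname{Im}\zeta-2\pi k|<\pi$. Taking moduli in (11) gives $0\le\operatorname{Re}\zeta_k=O(\log(2|k|))$, uniformly for bounded $\alpha$. By the implicit function theorem, $\zeta_k$ is analytic along all of $[0,\infty)$.

Put $\omega=2\pi ik$ and $u_k=\zeta_k-\omega$. Near $\alpha=0$ we have $u_k=\ln(1-\alpha(\omega+u_k))$. Comparing coefficients gives

$$u_k=\sum_{j\ge1}P_j(\omega)\alpha^j,$$

where $P_j$ is a polynomial with $P_j(0)=0$ and leading term $-\omega^j/j$. A Vandermonde determinant now shows that the $u_k$ are linearly independent over $\mathbb C$.

Ax's theorem [4] states that if $n$ power series in $\alpha$ without constant terms are linearly independent over $\mathbb Q$, then they and their exponentials generate a field of transcendence degree at least $n$ over $\mathbb C(\alpha)$. Since $e^{u_k}=1-\alpha\zeta_k$, the functions $z_k=\zeta_k/2\pi$ are algebraically independent.

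Thus each nonzero polynomial over $\mathbb Q$ in the $z_k$ is a nonzero analytic function on $[0,\infty)$, and it has at most countably many zeros. There are countably many such polynomials. ∎

The lower bound now follows from the classical transcendence degree argument of Motzkin and Belaga; see [9, Chapter 5].

**Theorem 5.** *Fix $\varepsilon>0$ and $\alpha>0$ outside the countable set of Lemma 4. Consider schemes with real constants that are executable and satisfy $\|f_\alpha(A)-r(A)\|_2\le\varepsilon$ for all real $A$ with $\|A\|_2\le s$ for which $f_\alpha(A)$ is defined. Their least length is $\Theta(s)$ as $s\to\infty$, with constants depending on $\alpha$ and $\varepsilon$.*

*Proof.* Test the scheme on real normal $2\times2$ matrices with an eigenvalue approaching $z_k$. This shows that $r$ has a pole at every $z_k$ with $|z_k|<s$, and there are at least $2s-O(\log s)$ of these. The poles of $r$ are algebraic over the field generated by the constants of the scheme. By Lemma 4, the scheme contains at least $2s-O(\log s)$ constants.

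For the upper bound, consider the square $\max(|\operatorname{Re}z|,|\operatorname{Im}z|)=2s$. On it, $f_\alpha=\zeta/(e^\zeta-1+\alpha\zeta)$ is bounded uniformly for large $s$. Indeed, on the horizontal sides the imaginary part of the denominator has modulus $4\pi s\alpha$. On the left and right sides the terms $\alpha\zeta$ and $e^\zeta$, respectively, dominate.

By Jensen's formula the square encloses $O(s)$ poles. Subtract their principal parts. By Cauchy's formula, the $j$th Maclaurin coefficient of the remainder is $O((2s)^{-j})$, so a Taylor polynomial of degree depending only on $\alpha$ and $\varepsilon$ approximates it on $\|A\|_2\le s$. Each conjugate pair of principal parts takes $O(1)$ steps, and these are executable whenever $f_\alpha(A)$ is defined. ∎

## 5 Conclusion and Future Work

The error bound (2) can be retained with about $\sqrt s$ operations instead of about $s$. For skew-symmetric matrices, any further saving in the exponent is equivalent to the same saving for $W(s)$. For the two problems of Section 4, linear cost is optimal in the stated models.

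We have not determined the growth of $W(s)$. The unconditional bounds are $\log(2s)\le W(s)=O(\sqrt s\log^3s)$, and Corollary 1 indicates why large improvements at either end are difficult. It also remains open whether a converse like Theorem 1 holds for arbitrary matrices, since our construction has poles off the imaginary axis.

All results concern exact arithmetic, and we make no claim of numerical stability for the schemes constructed here. Because $\kappa$ enters Theorem 1 through a double logarithm, the obstruction applies to guarantees that are essentially free of conditioning. Finding the least cost of a stable scheme for a prescribed $\kappa$ is a natural next problem.
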